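# A SHORT CONVERGENCE PROOF FOR BLOCK ITERATIONS ON SEMIDEFINITE LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This note concerns the consistent system

$$(1)\qquad Ax=b,\qquad b\in R(A),$$

in which $A\ne0$ is Hermitian positive semidefinite (HPSD) of order $n$. Schreiber [1982] analyzed splittings $A=B-C$ with $B$ allowed to be singular. His analysis culminates in the theorem that block SOR converges exactly when $0<\omega<2$, even if the diagonal blocks of $A$ are singular. We give a short, self-contained proof of that theorem. We also prove his criterion for HPSD $B$ and his results on the Jacobi and SSOR methods. Theorems 2, 3 and 4 keep his numbering.

Partition $A$ into blocks $A_{ij}$, $1\le i,j\le k$, with square diagonal blocks, and write

$$(2)\qquad A=D-L-L^*,\qquad D=\operatorname{diag}(A_{11},\dots,A_{kk}),$$

where $L$ is strictly block lower triangular. The symbols $R(B)$, $N(B)$ and $B^+$ denote the range, null space and Moore–Penrose inverse of $B$. Thus $R(B^+)=R(B^*)$, and $BB^+$ is the identity on $R(B)$. The relaxation parameter $\omega$ is real.

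The iteration and its error matrix are

$$(3)\qquad x^{m+1}=x^m+B^+(b-Ax^m),\qquad T=I-B^+A .$$

**Definition:** The method (3), or $T$, is *convergent for $A$* if the iterates tend to a solution of (1) for every $b\in R(A)$ and every $x^0$. Equivalently, $T^m$ has a limit and $AT^m\to0$.

This agrees with Schreiber's definition, which asks that $\lim T^m$ exist and that $N(B^+)\cap R(A)=\{0\}$.

The usual proofs verify two things separately: the eigenvalues of $T$ other than $1$ lie in the open unit disk, and $I-T$ has index at most one. They then invoke a criterion that rests on the Jordan form. Schreiber proceeds in this way, following Keller [1965], who treated nonsingular $B$. Dax [1990] and Frommer, Nabben and Szyld [2008] argue from the decrease of the energy $(Ae,e)$ of the error $e$; as we recall them, their proofs also pass through the Jordan structure of $T$.

The closest argument we know is in Oswald and Zhou [2015, proof of Theorem 4(b)], for point SOR with positive diagonal. It starts from the decomposition $\mathbb C^n=N(A)\oplus R(B^{-1}A)$, left to the reader to check, and proves a contraction estimate on the second summand. Lee, Wu, Xu and Zikatanov [2006] and Park and Xu [2025] study convergence in the energy seminorm, which does not measure the component in $N(A)$.

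We follow the *corrections* $x^{m+1}-x^m$ instead of the errors. Their squares are summable, and by the next theorem nothing more is needed. The resulting proof for SOR involves no eigenvalues, no index computation, no Jordan form and no contraction estimate. The decomposition of $\mathbb C^n$ comes out as a conclusion.

**Theorem 1:** Let $T$ be any matrix of order $n$ with $T^m(I-T)\to0$. Then $T^m$ tends to the projection onto $N(I-T)$ along $R(I-T)$.

**Proof:** The powers $T^m$ tend to zero on $R(I-T)$ and equal the identity on $N(I-T)$. So these subspaces meet only in $0$. Their dimensions add up to $n$, so their direct sum is $\mathbb C^n$. QED

The ingredients are classical, and our contribution is the shorter route through them. Theorem 1 is the finite-dimensional case of a familiar principle of asymptotic regularity (compare Halperin [1962] and Browder and Petryshyn [1966]). The energy identity (5) below is the one behind the theorem of Ostrowski [1954], and it is also used by Oswald and Zhou. The inclusion $R(A_{ij})\subset R(A_{ii})$ is found in Albert [1969].

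## 2. Main Results

We prove two lemmas and then apply them to each method in turn. The SOR theorem depends only on these lemmas and Theorem 1.

**Lemma 1:** Let $\omega\ne0$ and $S=\omega^{-1}D-L$. Then

$$R(A)\subset R(D)=R(S)=R(S^*).$$

**Proof:** Factor $A=G^*G$ with $G=[G_1,\dots,G_k]$. Since $A_{ij}=G_i^*G_j$, we have $R(A_{ij})\subset R(G_i^*)=R(A_{ii})$. Each block of $A$, $S$ and $S^*$ is a scalar multiple of the corresponding $A_{ij}$, so all three ranges lie in $R(D)$. The rank of a block triangular matrix is at least the sum of the ranks of its diagonal blocks. Hence $\operatorname{rank}S^*=\operatorname{rank}S\ge\operatorname{rank}D$, which gives the equalities. QED

**Lemma 2:** Suppose that $R(A)\subset R(B)$, and put

$$(4)\qquad P=B+B^*-A .$$

(i) If $P$ is positive definite on $R(B^*)$, then $T$ is convergent for $A$, and $\lim T^m$ is the projection onto $N(A)$ along $R(B^+A)$.

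(ii) If $P$ is negative semidefinite, then $T$ is not convergent for $A$.

**Proof:** For any vector $e$, set $e_j=T^je$ and $d_j=e_j-e_{j+1}=B^+Ae_j$. Then $d_j\in R(B^*)$. Also $Bd_j=Ae_j$, because $BB^+A=A$. Expanding $e_{j+1}=e_j-d_j$ gives

$$(Ae_j,e_j)-(Ae_{j+1},e_{j+1})=(Bd_j,d_j)+(d_j,Bd_j)-(Ad_j,d_j)=(Pd_j,d_j),$$

and therefore

$$(5)\qquad (Ae,e)=(Ae_m,e_m)+\sum_{j<m}(Pd_j,d_j).$$

In case (i) the sum has nonnegative terms and is at most $(Ae,e)$. So $(Pd_j,d_j)\to0$, and hence $T^j(I-T)e=d_j\to0$. Theorem 1 now applies, with $N(I-T)=N(B^+A)=N(A)$.

In case (ii) choose $e$ with $(Ae,e)>0$. By (5), $(Ae_m,e_m)\ge(Ae,e)$ for all $m$, so $e_m$ cannot tend to a point of $N(A)$. QED

The first application is to HPSD $B$. Here sufficiency is immediate from Lemma 2, and necessity is the standard self-adjointness argument.

**Theorem 2:** Let $B$ be HPSD with $N(B)\subset N(A)$, and let $C=B-A$. The following are equivalent:

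(a) $T$ is convergent for $A$;

(b) $B+C$ is HPSD and $N(B+C)\subset N(A)$;

(c) $B+C$ is positive definite on $R(B)$.

**Proof:** We have $R(A)\subset R(B)$ and $P=2B-A=B+C$. The matrix $P$ vanishes on $N(B)=R(B)^\perp$, and $Ax=2Bx$ for $x\in N(P)$. So (b) and (c) both say that $P$ is HPSD with $N(P)=N(B)$. Lemma 2(i) shows that (c) implies (a).

Assume (a). The space $R(B)$ is invariant under $T$. Since $BT=C$ is Hermitian, $T$ is self-adjoint there for the inner product $(Bx,y)$. As its powers converge, it has no eigenvalue $\le-1$. Hence $(Px,x)=(B(I+T)x,x)>0$ for all nonzero $x\in R(B)$. QED

Block Jacobi overrelaxation takes $B=\omega D$ with $\omega\neq0$.

**Corollary:** This method is convergent for $A$ if and only if $2\omega D-A$ is HPSD and $N(2\omega D-A)\subset N(A)$.

**Proof:** By Lemma 1, $R(A)\subset R(B)$. For $\omega>0$, apply Theorem 2. For $\omega<0$, the matrix $P=2\omega D-A$ is negative semidefinite and nonzero, so both sides fail, the first by Lemma 2(ii). QED

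Block SSOR, defined for $\omega\ne0,2$, takes $B=c^{-1}SD^+S^*$, where $c=(2-\omega)/\omega$ and $S$ is as in Lemma 1.

**Corollary:** Block SSOR is convergent for $A$ if and only if $0<\omega<2$.

**Proof:** By Lemma 1, each of $S$, $D^+$ and $S^*$ has range $R(D)$ and null space $R(D)^\perp$. Hence $R(B)=R(D)\supset R(A)$. If $c<0$, then $2B-A$ is negative semidefinite and Lemma 2(ii) applies. If $c>0$, that is, if $0<\omega<2$, then $B$ is HPSD. From $DD^+S^*=S^*$ and $S+S^*=A+cD$ we get

$$B-A=c^{-1}(S-cD)D^+(S-cD)^*,$$

which is also HPSD. So $2B-A$ is positive definite on $R(B)$, and Lemma 2(i) applies. QED

The matrix $A-D$ is *block 2-cyclic* if the block indices fall into two classes, with $A_{ij}=0$ whenever $i\ne j$ belong to the same class.

**Theorem 3:** Suppose that $A-D$ is block 2-cyclic. Block Jacobi ($B=D$) is convergent for $A$ exactly when $N(D)=N(A)$.

**Proof:** Let $J$ be block diagonal, with blocks $I$ on one class and $-I$ on the other. Then $2D-A=JAJ$, and $J$ maps $R(D)$ onto itself. Lemma 1 gives $N(D)\subset N(A)$. By Theorem 2, convergence therefore means that $A$ is positive definite on $R(D)=N(D)^\perp$, which is to say that $N(A)=N(D)$. QED

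We come to block SOR, for which $B=\omega^{-1}D-L$. For $\omega=0$ we follow Schreiber in taking $T=I$.

**Theorem 4:** For any nonzero HPSD matrix $A$ and any partition (2), block SOR is convergent for $A$ if and only if $0<\omega<2$.

**Proof:** For $\omega=0$ we have $AT^m=A\ne0$. Let $\omega\ne0$. Lemma 1 gives $R(A)\subset R(B)=R(B^*)=R(D)$, and

$$P=B+B^*-A=\Big(\frac2\omega-1\Big)D .$$

This matrix is positive definite on $R(D)$ if $0<\omega<2$, and negative semidefinite otherwise. Apply Lemma 2. QED

The exclusion of $A=0$, for which $T=I$ is trivially convergent, is necessary; Schreiber makes it in the course of his proof.

Lemma 2 also covers his sufficient conditions for a general splitting. In fact two of them are enough: $P$ is HPSD and $N(P)\subset N(B)$. For if $B^*x=0$, then $(Px,x)+(Ax,x)=0$, so $Ax=0$; thus $R(A)\subset R(B)$. And $P$ is positive definite on $N(B)^\perp=R(B^*)$, so Lemma 2(i) applies.

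Finally, his example of convergence with indefinite $P$ needs a correction. It has

$$A=\begin{bmatrix}1&1&\alpha\\1&1&\alpha\\\alpha&\alpha&2\end{bmatrix},\qquad B=\operatorname{diag}(1,1,2),\qquad |\alpha|\le\sqrt2 .$$

In the basis $(1,1,0)^*$, $(0,0,1)^*$ of an invariant plane, $T$ acts as $\begin{bmatrix}-1&-\alpha\\-\alpha&0\end{bmatrix}$. The eigenvalues are $\big(-1\pm\sqrt{1+4\alpha^2}\big)/2$, where the report has $1-4\alpha^2$ under the root. One of them is at most $-1$, so the method is never convergent, in agreement with Theorem 2. The point he was illustrating remains true for non-Hermitian $B$. With $A=I$ and $B=\begin{bmatrix}1&2\\0&1\end{bmatrix}$, the matrix $P$ is indefinite and yet $T^2=0$.

## References

A. Albert [1969].
Conditions for positive and nonnegative definiteness in terms of pseudoinverses.
SIAM J. Appl. Math., 17, 434–440.

F. E. Browder and W. V. Petryshyn [1966].
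The solution by iteration of linear functional equations in Banach spaces.
Bull. Amer. Math. Soc., 72, 566–570.

A. Dax [1990].
The convergence of linear stationary iterative processes for solving singular unstructured systems of linear equations.
SIAM Review, 32, 611–635.

A. Frommer, R. Nabben and D. B. Szyld [2008].
Convergence of stationary iterative methods for Hermitian semidefinite linear systems and applications to Schwarz methods.
SIAM J. Matrix Anal. Appl., 30, 925–938.

I. Halperin [1962].
The product of projection operators.
Acta Sci. Math. (Szeged), 23, 96–99.

H. B. Keller [1965].
On the solution of singular and semidefinite linear systems by iteration.
SIAM J. Numer. Anal., 2, 281–290.

Y.-J. Lee, J. Wu, J. Xu and L. Zikatanov [2006].
On the convergence of iterative methods for semidefinite linear systems.
SIAM J. Matrix Anal. Appl., 28, 634–641.

A. M. Ostrowski [1954].
On the linear iteration procedures for symmetric matrices.
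Rend. Mat. Appl., 14, 140–163.

P. Oswald and W. Zhou [2015].
Random reordering in SOR-type methods.
arXiv:1510.04727.

J. Park and J. Xu [2025].
Auxiliary space theory for the analysis of iterative methods for semidefinite linear systems.
arXiv:2509.07179.

R. Schreiber [1982].
Generalized iterative methods for semidefinite linear systems.
Manuscript NA-82-03, Computer Science Department, Stanford University.
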